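# The exact regularisation range for universal consistency of UC-PUAL and other kernel classifiers of positive-unlabelled data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positive-unlabelled learning; Universal consistency; Regularisation; Radial kernels

## Abstract

UC-PUAL is a kernel classifier trained on $n_p$ positive and $n_u$ unlabelled instances. Its published consistency theorem assumes a compact domain, polynomial covering numbers and a slowly growing cost parameter $c'$. We prove that
$$c'\to\infty,\qquad c'=O(\min\{n_p,n_u\})$$
suffices for universal consistency, with no compactness or covering assumption. We also prove that this condition is necessary for the Gaussian kernel in every dimension, and for every mixture of Gaussian kernels in dimension at least three. If $c'/\min\{n_p,n_u\}$ is unbounded, however slowly it grows, UC-PUAL can misclassify nearly half of the negative class of a fixed distribution with zero Bayes risk. The same characterisation holds for unbiased positive-unlabelled learning with the hinge, logistic and double hinge losses.

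## 1. Introduction

In positive-unlabelled (PU) learning, a classifier is trained from a sample of the positive class and a sample of the whole population. The loss on the negative class cannot be observed, but it can be estimated by subtracting one sample average from another [2,3]. The resulting empirical risk may be unbounded below [4], so the amount of regularisation matters.

Wang, Zhu and Xue [1] combined this estimator with an asymmetric loss and a local similarity term to obtain UC-PUAL. Their main theorem gives a condition on the cost parameter $c'$ under which the risk of UC-PUAL is asserted to converge to the Bayes risk. That theorem and the related results known to us give only sufficient conditions. In this paper we determine exactly which sequences $c'$ give universal consistency.

Our contributions are as follows, where $n=\min\{n_p,n_u\}$.

Firstly, we prove universal consistency whenever $c'\to\infty$ and $c'=O(n)$. This includes the boundary $c'\asymp n$, at which the usual bound on the estimation error does not tend to zero.

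Secondly, we prove the converse for a broad class of radial kernels. To our knowledge, this is the first necessary and sufficient condition on the regularisation of a kernel PU classifier for universal consistency.

Thirdly, we prove both directions for a class of losses that also covers the standard unbiased PU classifiers. A consistency framework for further PU classifiers was proposed as future work in [1].

Finally, we show that the theorem of [1] needs an additional hypothesis when the two sample sizes are unbalanced.

## 2. Related work

### 2.1. Inconsistent methods

In the terminology of [1], a method is inconsistent if its objective does not consistently estimate the expected classification loss. An example is PUAL [5], which treats unlabelled instances as negative and from which UC-PUAL takes the idea of an asymmetric loss. We do not study these methods.

### 2.2. Consistent methods

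Unbiased PU learning (uPU) was developed in [2,3]. Niu et al. [6] bounded its estimation error on a fixed function class by a multiple of $n_p^{-1/2}+n_u^{-1/2}$. Kiryo et al. [4] identified negative empirical risk as a cause of overfitting. Further finite-sample bounds for fixed hypothesis classes appear in [7,8]. Blanchard et al. [9] proved consistency of kernel classifiers under asymmetric label noise, of which PU data are a special case.

### 2.3. Detail of two closely related results

Theorem 1 of [1] adapts the argument of Steinwart [10]. It assumes a universal kernel on a compact domain, with covering numbers $O(\epsilon^{-\alpha})$ in feature space. It asserts universal consistency when $c'\to\infty$ and $c'=O((n_p+n_u)^\delta)$ for some $0<\delta<1/\alpha$.

Scott and Zhang [11] treat corruption-corrected Lipschitz losses with a universal kernel on a compact domain. In our notation they require $c'\to\infty$ and $c'=o(n_0/\log n_0)$, where $n_0$ is the size of the corrupted sample.

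Standard Rademacher arguments reach $c'=o(n)$, as we record in Proposition 1. The main new results here are the boundary case and the converse.

## 3. Methodology

### 3.1. Objective function

Let $S$ be a separable metric space. Let $P_+$ and $P_-$ be the class-conditional distributions, let $\pi\in(0,1)$ be the known class prior, and put $P_X=\pi P_++(1-\pi)P_-$. We observe independent i.i.d. samples of size $n_p$ from $P_+$ and $n_u$ from $P_X$, with empirical measures $\hat P_p$ and $\hat P_u$. Write $n_{pu}=n_p+n_u$, $Qf=\int f\,dQ$ and $t_\pm=\max\{\pm t,0\}$.

Let $k$ be a continuous kernel with $k(x,x)\le1$, reproducing kernel Hilbert space $H$ and feature map $\phi$. A score function is a pair $(g,b)\in H\times\mathbb R$, written $f=g+b$, and we set $\|f\|=\|g\|_H$. For losses $\ell_+,\ell_-$ define
$$L(f)=\pi P_+\ell_+(f)+(1-\pi)P_-\ell_-(f),\qquad
\hat L(f)=\pi\hat P_p[\ell_+(f)-\ell_-(f)]+\hat P_u\ell_-(f).$$
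The local similarity term is
$$G(f)=\frac2{n_{pu}}\sum_{i\sim j}w_{ij}\,(f(x_i)-f(x_j))^2,\qquad 0\le w_{ij}\le1,$$
where the sum is over mutual $K$-nearest neighbours in the pooled sample, with ties broken arbitrarily.

The classifier is the sign of any measurable global minimiser $\hat f$ of
$$\frac\lambda2\|f\|^2+c\hat L(f)+G(f).\tag{1}$$
As in [1], put $c'=2c/\lambda$. UC-PUAL, in the form analysed in [1, Eqs. (A.1)–(A.2)], is the case
$$\ell_+(t)=(1-t)_+,\qquad \ell_-(t)=|1+t|.\tag{2}$$
Taking $w_{ij}=0$ gives kernel uPU.

The quantities $n_p,n_u,\lambda,c$ are deterministic sequences, with an index $\nu$ that is usually suppressed. Throughout, $n\to\infty$, $K$ is fixed and $\inf\lambda>0$. The last assumption is no restriction when $G=0$, since then only $c'$ matters.

### 3.2. Losses and kernels

Let $\mathcal R(f)$ be the misclassification probability of $\operatorname{sgn}f$. Let $\mathcal R_{\rm Bayes}$ and $L^*$ be the infima of $\mathcal R$ and $L$ over measurable functions.

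We call non-negative convex losses $\ell_+,\ell_-$ *admissible* if the following two conditions hold.

1. For some $a\in[0,1]$, the functions $\ell_+^\infty(t)=t_-$ and $\ell_-^\infty(t)=t_++at_-$ satisfy $|\ell_\pm-\ell_\pm^\infty|\le1$.
2. The losses are calibrated: for every distribution, $L(f_i)\to L^*$ implies $\mathcal R(f_i)\to\mathcal R_{\rm Bayes}$.

The hinge, logistic and double hinge losses are admissible with $a=0$. Indeed, a convex margin loss with a negative derivative at zero is calibrated [12].

The pair (2) is admissible with $a=1$. It dominates the hinge loss and agrees with it at $\pm1$. Hence $L^*=2\mathcal R_{\rm Bayes}$, and Zhang's inequality for the hinge loss [13] gives $\mathcal R(f)-\mathcal R_{\rm Bayes}\le L(f)-L^*$.

We call $k$ *universal* if $H$ is dense in $L_1(Q)$ for every Borel probability measure $Q$ on $S$. This includes the usual universal kernels on compact spaces.

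We call $k$ *radial* on $\mathbb R^m$ if
$$k(x,x')=\kappa(|x-x'|),\qquad \kappa(t)=\int e^{-st^2}\rho(ds),$$
for a probability measure $\rho$ on $(0,\infty)$. For such kernels, $H$ is dense in $C_0(\mathbb R^m)$ and the map $\xi\mapsto\int\phi\,d\xi$ is injective on finite signed measures [14]. In particular they are universal. The converse will use the condition
$$\int(1+s)^{(3-m)/2}\rho(ds)<\infty,\tag{3}$$
which holds automatically when $m\ge3$.

### 3.3. Universal consistency

The classifier is *universally consistent* if $\mathcal R(\hat f)\to\mathcal R_{\rm Bayes}$ in probability for every $(\pi,P_+,P_-)$.

**Theorem 1.** *Let the losses be admissible, and consider the condition*
$$c'\to\infty\quad\text{and}\quad c'=O(\min\{n_p,n_u\}).\tag{4}$$

*(a) For every universal kernel on a separable metric space, (4) implies universal consistency.*

*(b) Let $S\subset\mathbb R^m$ be a Borel set with non-empty interior, and let $k$ be a radial kernel satisfying (3). Then the classifier is universally consistent if and only if (4) holds.*

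The next theorem quantifies the failure beyond the boundary.

**Theorem 2.** *In the setting of Theorem 1(b), suppose that $\limsup c'/n=\infty$.*

*(i) There is a compactly supported distribution with $\pi=1/2$ such that*
$$\limsup\ \Pr\big[\mathcal R(\hat f)-\mathcal R_{\rm Bayes}\ge\tfrac1{13}\big]\ge\tfrac12 .$$

*(ii) For UC-PUAL and every $\pi\in(0,1)$, there is a compactly supported distribution with $\mathcal R_{\rm Bayes}=0$ such that, for every $\epsilon>0$,*
$$\limsup\ \Pr\big[\mathcal R(\hat f)\ge\tfrac{1-\pi}2-\epsilon\big]\ge\tfrac12 .$$

The distribution in (ii) is a radial version of the trifurcate pattern of [1]. The positive class occupies the centre and the boundary of a ball, and the negative class lies in between.

The mechanism is as follows. Sampling noise of order $n^{-1/2}$ at the centre raises the score there to order $c'/\sqrt n$. The score then crosses thin negative shells with a slope of that order. A shell of width $r\ll n^{-1/2}$ contributes too little loss to change the slope. If also $r\gg\sqrt n/c'$, one side of the shell is misclassified. Such widths exist exactly when $c'\gg n$. The proofs are in the Appendix.

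## 4. Examples

### 4.1. Kernels covered by the characterisation

Condition (3) holds in every dimension for the Gaussian and inverse multiquadric kernels. It holds for Matérn kernels of smoothness greater than $(3-m)/2$, and hence for the Laplace kernel when $m\ge3$.

Within this class, the threshold depends on neither smoothness nor dimension. Supervised learning behaves differently. For a Gaussian kernel on a ball, the oracle inequalities in [15, Chapter 7] allow the cost parameter of a support vector machine to grow like any power of the sample size.

### 4.2. The scaling $c=n_u$

The experiments in [1, Section 4.1.2] set $c=n_u$. With $\lambda$ fixed and a kernel as in Theorem 1(b), this scaling is universally consistent exactly when $n_u=O(n_p)$. It then lies on the boundary $c'\asymp n$.

### 4.3. Unbalanced samples

Take the Gaussian kernel on the closed unit ball of $\mathbb R^m$. Its feature map is Lipschitz, so the covering assumption of [1] holds with $\alpha=m$. Let
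$$\lambda=1,\qquad n_p=\nu,\qquad n_u=\nu^{4m},\qquad c'=\nu^2.$$
Then $c'\le n_{pu}^{1/(2m)}$, so the hypotheses of [1, Theorem 1] hold. However, $c'/n\to\infty$, and Theorem 2 shows that universal consistency fails. That theorem therefore needs a hypothesis involving the smaller sample. The step affected is the replacement of the PU minimiser by a supervised minimiser in [1, Appendix A.1].

## 5. Conclusion and future work

Condition (4) is sufficient for universal consistency with every universal kernel, and necessary with every radial kernel satisfying (3). We have not settled necessity for non-radial kernels, or for radial kernels in dimensions one and two that violate (3). Our results assume a known class prior and concern global minimisers of (1). They do not assert that a particular optimisation algorithm finds one.

## Appendix. Proofs of Theorems 1 and 2

We use the standard symmetrisation, contraction and bounded difference inequalities [16,17].

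### A.1. Preliminary estimates

Put $\tau=1/c'$. Dividing (1) by $c$ gives
$$J=J_0+G/c,\qquad J_0(f)=\tau\|f\|^2+\hat L(f).$$
Define $L_\infty$ and $\hat L_\infty$ by replacing $\ell_\pm$ with $\ell_\pm^\infty$ in $L$ and $\hat L$. Both are positively homogeneous.

By convexity, the slopes of $\ell_+$ lie in $[-1,0]$ and those of $\ell_-$ lie in $[-a,1]$. Consequently $\hat L$ is 3-Lipschitz in the supremum norm, and
$$|L-L_\infty|\le1,\qquad|\hat L-\hat L_\infty|\le3,\qquad L(f+u)\le L(f)+L_\infty(u).\tag{A.1}$$
For constants, $\hat L(b)=L(b)$. Hence $J(0)=J_0(0)\le1$, and
$$J_0(g+b)\ge\tau\|g\|^2-3\|g\|+L(b),\qquad L_\infty(g+b)\ge\min\{\pi,1-\pi\}|b|-\|g\|.\tag{A.2}$$
Thus $J$ is coercive and weakly lower semicontinuous, so minimisers exist.

**Lemma 1.** *We have $G(f)\le\Gamma\|f\|^2$ for all $f$, where $\Gamma\to0$ in probability. For samples in a fixed compact set, $\Gamma$ is bounded by a deterministic sequence tending to zero.*

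*Proof.* Take $\Gamma=\frac2{n_{pu}}\sum_{i\sim j}\|\phi(x_i)-\phi(x_j)\|^2$ and fix $\eta>0$. Each $x$ has a radius $r_x$ such that $\|\phi(x')-\phi(x)\|\le\eta$ on $B(x,3r_x)$. By separability, finitely many of the balls $B(x,r_x)$, say $M$, cover a set of measure at least $1-\eta$ under both $P_+$ and $P_X$.

If one of these balls contains more than $K$ sample points, the $K$ nearest neighbours of each of those points lie in the tripled ball. The other chosen balls contain at most $MK$ sample points in total. Therefore
$$\Gamma\le8K(\eta^2+MK/n_{pu}+F),$$
where $F$ is the uncovered fraction of the sample and $\mathbb EF\le\eta$. In the compact case we can arrange $F=0$. ∎

Let $\hat Q$ be the empirical measure of $n_0$ independent draws from $Q$. A convex 1-Lipschitz function $\ell$ satisfies
$$\ell(t)-\ell(t')=\ell'(-\infty)(t-t')+\int[(t-y)_+-(t'-y)_+]\,d\ell'(y),$$
where $d\ell'$ has mass at most 2. The bracket equals $t-t'$ for sufficiently negative $y$. So, for bounded $f$ and $f'$,
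$$|(\hat Q-Q)[\ell(f)-\ell(f')]|\le3\sup_{y\in\mathbb R}|(\hat Q-Q)[(f-y)_+-(f'-y)_+]|.\tag{A.3}$$

**Lemma 2.** *We have $|\hat L(f)-L(f)|\le D\|f\|$ for all $f$, where, for every distribution and every $x>0$,*
$$\Pr\big[\sqrt nD>9(8+\sqrt{2x})\big]\le2e^{-x}.$$

*Proof.* Let $W=\sup_{\|g\|\le1,\,b\in\mathbb R}|(\hat Q-Q)(g+b)_+|$. Since $|g|\le1$, restricting to $|b|\le1$ does not change $W$. Symmetrisation and contraction give $\mathbb EW\le8/\sqrt{n_0}$. The functions take values in $[0,2]$, so $\sqrt{n_0}W\le8+\sqrt{2x}$ with probability at least $1-e^{-x}$.

Apply (A.3) with $f'=b$ and use homogeneity. We may then take $D=6W_p+3W_u$, where $W_p$ and $W_u$ correspond to the two samples. ∎

**Proposition 1.** *For any $\lambda,c,x>0$, with probability at least $1-2e^{-x}$,*
$$L(\hat f)\le\inf_f\big\{L(f)+(2/c'+\Gamma/c)\|f\|^2\big\}+162(32+x)\,c'/n .$$

*Proof.* In $J(\hat f)\le J(f)$, apply Lemma 2 to both sides and Lemma 1 to the right side. Then use $G(\hat f)\ge0$ and $Dy\le\tau y^2+D^2/(4\tau)$. ∎

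The last term does not vanish when $c'\asymp n$, so that case needs a different argument.

### A.2. Step 1: Proof of Theorem 1(a)

We compare $\hat f$ with a function that fits the sampling noise in almost the same way, but at no cost in population risk.

From $J(\hat f)\le1$ and Lemma 2,
$$\tfrac\tau2\|\hat f\|^2+L(\hat f)\le1+D^2/(2\tau)=O_P(1).$$
Put $v=\sqrt\tau\hat f$. By (A.1), $L_\infty(v)\le\sqrt\tau(L(\hat f)+1)\to0$ in probability. By (A.2), both $\|v\|$ and the intercept of $v$ are $O_P(1)$. Thus, for large $B$, the function $v$ lies with probability arbitrarily close to one in
$$\mathcal B_B=\{g+b:\|g\|\le B,\ |b|\le B\}.$$

**Lemma 3.** *For all $B,\epsilon>0$ there is $\delta>0$ with the following property. If $v\in\mathcal B_B$ and $L_\infty(v)\le\delta$, then some $u\in\mathcal B_B$ satisfies*
$$L_\infty(u)=0,\qquad\|u\|^2\le\|v\|^2+\epsilon,\qquad\|u-v\|_{L_2(P_X)}\le\epsilon.$$

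*Proof.* Otherwise there are counterexamples $v_i$ with $L_\infty(v_i)\to0$. Pass to a subsequence converging weakly in $H\times\mathbb R$ to some $u\in\mathcal B_B$. The convergence is pointwise and bounded, so it also holds in $L_2(P_X)$, and $L_\infty(u)=0$. Moreover $\|u\|\le\liminf\|v_i\|$. Hence $u$ works for all large $i$, a contradiction. ∎

Fix $f_0\in H$ and $B,\epsilon>0$. On the event where Lemma 3 applies to $v$, put $\tilde f=f_0+u/\sqrt\tau$. By (A.1), $L(\tilde f)\le L(f_0)$. With $\Delta=\hat L-L$, the inequality $J(\hat f)\le J(\tilde f)$ gives
$$L(\hat f)\le L(f_0)+\Big[(1+2\Gamma/\lambda)\|u+\sqrt\tau f_0\|^2-\|v\|^2\Big]+\Delta(\tilde f)-\Delta(\hat f).\tag{A.4}$$
The bracket is at most $\epsilon+o_P(1)$ by Lemmas 1 and 3.

For every $Q$, the class $\mathcal B_{3B+3}$ is $Q$-Donsker, by the central limit theorem in the separable Hilbert space $H\times\mathbb R$. A Lipschitz transform of a uniformly bounded Donsker class is Donsker [16, Theorem 2.10.6]. Hence the modulus
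$$\omega_Q(\epsilon)=\sup\big\{\sqrt{n_0}\,|(\hat Q-Q)(h_+-h'_+)|:\ h,h'\in\mathcal B_{3B+3},\ \|h-h'\|_{L_2(Q)}\le\epsilon\big\}$$
satisfies $\lim_{\epsilon\downarrow0}\limsup_{n_0}\Pr[\omega_Q(\epsilon)>x]=0$ for every $x>0$.

For small $\tau$, the functions $\sqrt\tau\tilde f$ and $v$ belong to $\mathcal B_{B+1}$ and are within $2\epsilon$ in $L_2(P_X)$. They are therefore within $2\epsilon/\sqrt\pi$ in $L_2(P_+)$. After rescaling (A.3) by $\sqrt\tau$, it suffices to consider $|y|\le2B+2$. Thus
$$|\Delta(\tilde f)-\Delta(\hat f)|\le\sqrt{c'/n}\,\big[6\,\omega_{P_+}(2\epsilon/\sqrt\pi)+3\,\omega_{P_X}(2\epsilon)\big].$$
The ratio $c'/n$ is bounded. In (A.4), let $\nu\to\infty$, then $\epsilon\downarrow0$, then $B\to\infty$. We obtain
$$\Pr[L(\hat f)>L(f_0)+x]\to0\qquad\text{for every }x>0.$$

Finally, $\inf_{f_0\in H}L(f_0)=L^*$. Indeed, by convexity, every truncation of a measurable $f$ has loss at most $\max\{\ell_\pm(0),\ell_\pm(f)\}$. Dominated convergence shows that bounded functions approach $L^*$. These can be approximated from $H$ in $L_1(P_X)$, in which $L$ is Lipschitz. Hence $L(\hat f)\to L^*$ in probability, and calibration completes the proof. ∎

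### A.3. Step 2: Construction of a regular family of spheres

From now on $k$ is radial and satisfies (3). The $H$-part of any minimiser lies in the span of the sample features, so we may take $H$ to be the space on all of $\mathbb R^m$.

Let $\sigma_t$ be the uniform probability measure on the sphere of radius $t$ about the origin, which consists of two points if $m=1$. Put $\sigma=\sigma_1$ and $\bar\phi(t)=\int\phi\,d\sigma_t$. The next lemma is a kernel form of the classical Sobolev trace inequality for a normal derivative.

**Lemma 4.** *The map $\bar\phi:(0,\infty)\to H$ is differentiable. For every compact interval $I\subset(0,\infty)$ there is a constant $C_I$ such that*
$$\|f(t\,\cdot)-f(t'\,\cdot)\|_{L_2(\sigma)}\le C_I|t-t'|\,\|f\|,\qquad t,t'\in I.$$

*Proof.* Let $\phi_s$ be the feature map of $e^{-s|x-x'|^2}$. For $\varphi\in L_2(\sigma)$ put $F_s(t)=\int\varphi(\theta)\phi_s(t\theta)\,\sigma(d\theta)$, and define $F$ in the same way from $\phi$. With $z=|\theta-\theta'|$, differentiation of the Gaussian kernel gives
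$$\|F_s'(t)\|^2=\iint\varphi(\theta)\varphi(\theta')\,(s^2t^2z^4+2s\,\theta\cdot\theta')\,e^{-st^2z^2}\,d\sigma\,d\sigma.$$
Since $z\le2$, the factor multiplying $\varphi(\theta)\varphi(\theta')$ is at most $6se^{-st^2z^2/2}$ in absolute value. For $t\in I$, the integral of this bound in either variable is at most $Cs(1+s)^{-(m-1)/2}$. Using $2|\varphi(\theta)\varphi(\theta')|\le\varphi(\theta)^2+\varphi(\theta')^2$, we get
$$\|F_s'(t)\|^2\le C(1+s)^{(3-m)/2}\|\varphi\|_{L_2(\sigma)}^2.$$

The squared norm of an embedded signed measure is linear in the kernel. So (3) gives
$$\|F(t)-F(t')\|^2=\int\|F_s(t)-F_s(t')\|^2\rho(ds)\le C_I^2|t-t'|^2\|\varphi\|_{L_2(\sigma)}^2.$$
The inequality follows by duality. For $\varphi=1$, the same linearity and dominated convergence show that the difference quotients of $\bar\phi$ are Cauchy. ∎

Let $N\ge2$ and let $\mathbf t=(t_1,\dots,t_N)$ satisfy $0<t_1<\dots<t_N$. The vectors $\phi(0),\bar\phi(t_1),\dots,\bar\phi(t_N)$ are linearly independent, since the embedding of signed measures is injective. Let
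$$A=\phi(0)-\sum_{i=1}^N\beta_i\bar\phi(t_i)$$
have least norm subject to $\sum_i\beta_i=1$.

The function $A$ is rotation invariant and orthogonal to every $\bar\phi(t_i)-\bar\phi(t_j)$. It therefore takes a single value on the $N$ spheres. Subtract that value to obtain a score function $h$ that vanishes on all of them. For every $v=g+b$,
$$v(0)=\langle g,A\rangle+\sum_i\beta_i\,\sigma_{t_i}v.\tag{A.5}$$
In particular $h(0)=\|A\|^2$.

The radial derivative of $h$ at $t_j$ is $T_j=\langle A,\bar\phi'(t_j)\rangle$. Call $\mathbf t$ *regular* if $T_j\ne0$ for all $j<N$.

**Lemma 5.** *Lebesgue-almost every $\mathbf t$ is regular.*

*Proof.* We have
$$\langle\bar\phi(t),\bar\phi(t')\rangle=\iiint e^{-s(t-t')^2-stt'|\theta-\theta'|^2}\,d\sigma\,d\sigma\,d\rho.$$
This is a Laplace transform evaluated at $((t-t')^2,tt')$, so it is real analytic for $t\ne t'$. Likewise $\kappa(t)$ and $\|\bar\phi(t)\|^2$ are analytic for $t>0$. So is $\langle\bar\phi(t),\bar\phi'(t)\rangle=\frac12\frac d{dt}\|\bar\phi(t)\|^2$.

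It follows that $\beta$ and $T_j$ are analytic on the connected set $\{0<t_1<\dots<t_N\}$. It suffices to show that $T_j$ is not identically zero for $j<N$.

*Case $m=1$.* By (3), $\kappa$ extends to an even $C^1$ function, and $\kappa$ and $\kappa'$ vanish at infinity. We have
$$T_j=\kappa'(t_j)-\tfrac12\sum_i\beta_i[\kappa'(t_j-t_i)+\kappa'(t_j+t_i)].$$
Keep $t_{j+1}-t_j=1$, and send $t_1$ and all other gaps to infinity. Then $\beta$ tends to the minimiser $\beta^\circ$ of $\frac12\sum\beta_i^2+\kappa(1)\beta_j\beta_{j+1}$ subject to $\sum\beta_i=1$. Its entries are proportional to $1/(1+\kappa(1))$ at $j,j+1$ and to 1 elsewhere. Hence $T_j\to\frac12\beta^\circ_{j+1}\kappa'(1)\neq0$.

*Case $m\ge2$.* As $t\to\infty$,
$$\|\bar\phi(t)\|^2=\iint\kappa(t|\theta-\theta'|)\,d\sigma\,d\sigma\to0.$$
Restricting the integral to $|\theta-\theta'|\le1/t$ shows that it is at least a constant times $t^{1-m}$.

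The spectral density of $k$ is positive and continuous away from zero. Hence the Schwartz functions with Fourier transform in $C_c^\infty(\mathbb R^m\setminus\{0\})$ are dense in $H$. Testing against them shows that $\bar\phi(t)/\|\bar\phi(t)\|\to0$ weakly.

Let $U_i$ be the residual of $\phi(0)$ after orthogonal projection onto the linear span of $\bar\phi(t_1),\dots,\bar\phi(t_i)$, with $U_0=\phi(0)$. Since $\bar\phi(t_N)\to0$, we have $A\to U_{N-1}$ as $t_N\to\infty$. A weakly null unit vector is asymptotically orthogonal to any fixed finite-dimensional space, so $U_i\to U_{i-1}$ as $t_i\to\infty$.

Suppose that $T_j\equiv0$. Sending $t_N,\dots,t_{j+1}$ to infinity in turn gives
$$\langle U_j,\bar\phi'(t_j)\rangle=0\quad\text{for all }0<t_1<\dots<t_j.\tag{A.6}$$
By the normal equations, $\partial\|U_j\|^2/\partial t_j$ is a multiple of this inner product. So $\|U_j\|$ does not depend on $t_j$, and it equals its limit $\|U_{j-1}\|$. This means that $U_{j-1}\perp\bar\phi(t)$ for all $t>t_{j-1}$, where $t_0=0$.

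If $j>1$, taking the right derivative at $t_{j-1}$ gives (A.6) with $j-1$ in place of $j$. Descending to $j=1$ gives $\kappa(t)=\langle\phi(0),\bar\phi(t)\rangle=0$, which is false. ∎

Translate $S$ so that the origin is an interior point. By Lemma 5 and Fubini's theorem, we can fix $t_*>0$ with two properties:

- The closed ball of radius $t_*$ lies in $S$.
- For every $N\ge2$, the vector $(t_1,\dots,t_{N-1},t_*)$ is regular for almost all $0<t_1<\dots<t_{N-1}<t_*$.

### A.4. Step 3: Failure at a single large sample size

Let $\mathcal M$ be the compact metrisable space of probability measures on $[t_*/2,t_*]$, with the weak topology. For $\mu\in\mathcal M$ define
$$P_-=\int\sigma_t\,\mu(dt),\qquad P_+=\tfrac12\delta_0+\tfrac12P'.$$
We treat the two parts of Theorem 2 together.

- For part (i), take $\pi=\frac12$, $P'=P_-$, $p=\frac12$ and $q=\frac a2+\frac14$.
- For part (ii), take $P'=\sigma_{t_*}$ and $p=q=1-\pi$.

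Put $\Lambda(y)=py_++qy_-$ and $\zeta=q/(p+q)$. In both cases, the contribution to $L_\infty(v)$ from outside the origin is at least $P_-\Lambda(v)$. Equality holds if $v$ vanishes on the sphere of radius $t_*$.

By Lemma 1 there is a deterministic sequence $\gamma\to0$ with $G(f)/c\le\tau\gamma\|f\|^2$ for all samples in the ball. Call $f$ a *near-minimiser* if
$$J_0(f)\le J_0(f')+\tau\gamma\|f'\|^2\quad\text{for all }f'.\tag{A.7}$$
Every minimiser of (1) is a near-minimiser. For a sample $\mathbf x$ define
$$\Xi_\nu(\mathbf x,\mu)=\inf\{P_-(f>0):f\text{ is a near-minimiser}\}.$$

Fix a regular $\mathbf t$ with $t_1>t_*/2$ and $t_N=t_*$, and fix $\vartheta\in(0,1)$. For small $r\ge0$ put $t_j^\pm=t_j\pm r\operatorname{sgn}T_j$ and
$$\mu_r=\frac\vartheta N\sum_{j\le N}\delta_{t_j}+\frac{1-\vartheta}{N-1}\sum_{j<N}\big[\zeta\,\delta_{t_j^+}+(1-\zeta)\,\delta_{t_j^-}\big].$$

**Lemma 6.** *Along any subsequence with $n\tau\to0$, there are widths $r=r_\nu\to0$ such that, for every $\epsilon>0$,*
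$$\liminf\ \Pr\nolimits_{\mu_r}\big[\Xi_\nu>(1-\vartheta)\zeta-\epsilon\big]\ge\tfrac12.$$

*Proof.* Until $r$ is chosen, all $O_P$ and $o_P$ statements are uniform in $0<r\le n^{-1/2}$. Throughout, they hold simultaneously for all near-minimisers $f$.

*Rescaling.* Put $v=\tau\sqrt n\,f$. By (A.1),
$$\big|\,n\tau J_0(f)-\|v\|^2-\sqrt n\,\hat L_\infty(v)\,\big|\le3n\tau\to0.\tag{A.8}$$
Taking $f'=0$ in (A.7) and using Lemma 2 gives
$$\|v\|^2+\sqrt n\,L_\infty(v)\le2n\tau+\sqrt nD\|v\|.$$
Since $p,q>0$, it follows that
$$\|v\|=O_P(1),\qquad P_-|v|=O_P(n^{-1/2}),\qquad\|v\|_\infty\le2\|v\|+P_-|v|=O_P(1).\tag{A.9}$$

*Noise at the origin.* Let
$$Z=\sqrt n\,\big(\pi\hat P_p\{0\}-\hat P_u\{0\}\big).$$
Its law does not depend on $\mu$. It is centred, its variance lies between two positive constants, and after standardisation it is asymptotically normal. The origin contributes
$$-Zv(0)+\big[\sqrt n\,\pi\hat P_p\{0\}-(1+a)Z\big]\,v(0)_-$$
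to $\sqrt n\hat L_\infty(v)$. The bracket is positive with probability tending to one. The contribution is then at least $-Zv(0)$, with equality if $v(0)\ge0$.

*Noise away from the origin.* Let $O=\{t_*/2\le|x|\le t_*\}$. For every $\eta>0$ there is $M$ such that, for every $Q$ and all $B,\varrho>0$,
$$\mathbb E\sup_{\|v\|\le B,\ Q(1_Ov^2)\le\varrho^2}\sqrt{n_0}\,|(\hat Q-Q)(1_Ov_\pm)|\le4(\varrho\sqrt M+B\eta).\tag{A.10}$$
This is a local Rademacher estimate in the spirit of [18].

To prove it, partition $O$ into $M$ Borel cells whose images under $\phi$ have diameter at most $\eta$. Let $\tilde v$ and $\tilde\phi$ be the $Q$-averages of $v$ and $\phi$ on the cells. If $g$ is the $H$-part of $v$, then $v=\tilde v+\langle g,\phi-\tilde\phi\rangle$ almost everywhere on $O$. The functions $1_O\tilde v$ lie in an $L_2(Q)$-ball of radius $\varrho$ in a space of dimension at most $M$, so their Rademacher average is at most $\varrho\sqrt{M/n_0}$. The remainders have Rademacher average at most $B\eta/\sqrt{n_0}$. Symmetrisation and contraction give (A.10).

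Now $P'\le(N/\vartheta)P_-$, so (A.9) gives $Q(1_Ov^2)=O_P(n^{-1/2})$ for $Q=P_+$ and $Q=P_X$. As $\eta$ is arbitrary, (A.10) shows that replacing the empirical measures by the true ones on $O$ changes $\sqrt n\hat L_\infty(v)$ by $o_P(1)$.

*Comparison.* Work on the event $Z\ge0$, and put $v^*=Zh/2$. This function is non-negative at the origin and vanishes on all $N$ spheres. By Lemma 4 and $r\le n^{-1/2}$, it also satisfies (A.9). The preceding estimates therefore apply to it.

By (A.5),
$$\|v\|^2-Zv(0)=\|v-v^*\|^2-\tfrac14Z^2\|A\|^2-Z\sum_i\beta_i\,\sigma_{t_i}v.$$
The last term is $O_P(n^{-1/2})$, because $\sigma_{t_i}\le(N/\vartheta)P_-$, and it vanishes for $v=v^*$. Apply (A.7) with $f'=v^*/(\tau\sqrt n)$ and use (A.8). Since $\gamma\|v^*\|^2=o_P(1)$, we obtain
$$\|v-v^*\|^2+\sqrt n\,P_-\Lambda(v)\le\sqrt n\,P_-\Lambda(v^*)+e,\tag{A.11}$$
where $e\ge0$ and $\sup_r\Pr[e>x]\to0$ for every $x>0$.

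Choose positive $x_\nu\to0$ so slowly that $\sup_r\Pr[e>x_\nu]\to0$, and set $r=\sqrt{x_\nu/n}$. Then $\sqrt n\,r\to0$ and $e=o_P(\sqrt n\,r)$.

*Misclassification.* Put
$$d_j=\tfrac12Z|T_j|,\qquad E=\frac{1-\vartheta}{N-1}\sum_{j<N}2\zeta p\,d_j.$$
On the sphere of radius $t_j^\pm$, the function $v^*/r$ equals $\pm d_j+o_P(1)$. Since $\zeta p=(1-\zeta)q$, we have $P_-\Lambda(v^*)/r=E+o_P(1)$. Hence (A.11) gives
$$\|v-v^*\|=o_P(1),\qquad P_-\Lambda(v)/r\le E+o_P(1).\tag{A.12}$$
Applying Lemma 4 to $v-v^*$ yields
$$\frac{v(t_j^\pm\,\cdot)-v(t_j\,\cdot)}r=\pm d_j+o_P(1)\quad\text{in }L_2(\sigma).\tag{A.13}$$

For all real $y,y'$ we have $\zeta\Lambda(y)+(1-\zeta)\Lambda(y')\ge\zeta p\,(y-y')$. Use this with $y=v(t_j^+\theta)$ and $y'=v(t_j^-\theta)$. By (A.13),
$$P_-\Lambda(v)/r\ge\frac\vartheta N\sum_{j\le N}\sigma_{t_j}\Lambda(v)/r+E-o_P(1).$$
Comparison with (A.12) forces $\sigma_{t_j}|v|/r=o_P(1)$. Thus, by (A.13) again,
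$$v(t_j^+\,\cdot)/r=d_j+o_P(1)\quad\text{in }L_1(\sigma).$$

Fix $z_0>0$. On the event $Z\ge z_0$, regularity bounds every $d_j$ away from zero. So $f>0$ on all but an $o_P(1)$ fraction of each sphere of radius $t_j^+$. These spheres have total $P_-$-mass $(1-\vartheta)\zeta$. Finally, $\liminf\Pr[Z\ge z_0]$ tends to $1/2$ as $z_0\downarrow0$. ∎

### A.5. Step 4: Proof of Theorem 2

The distribution in Lemma 6 depends on the sample size. We obtain a single distribution by the classical Baire category method of condensation of singularities.

First, for fixed $\nu$, the function $\Xi_\nu$ is lower semicontinuous. Let $(\mathbf x_i,\mu_i)\to(\mathbf x,\mu)$, and let $f_i$ be near-minimisers for $\mathbf x_i$. Each has $J_0(f_i)\le1$, so they are bounded in $H\times\mathbb R$ by (A.1) and (A.2). Every subsequence therefore has a further subsequence converging weakly to some $f$.

This convergence is uniform on the ball, whose image under $\phi$ is compact. Passing to the limit in (A.7) shows that $f$ is a near-minimiser for $\mathbf x$. Along this subsequence, uniform convergence and the portmanteau theorem give
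$$\liminf P_-^{\mu_i}(f_i>0)\ge P_-^\mu(f>0)\ge\Xi_\nu(\mathbf x,\mu).$$
This proves lower semicontinuity.

The law of the sample depends weakly continuously on $\mu$. Hence $\mu\mapsto\Pr_\mu[\Xi_\nu>y]$ is lower semicontinuous for every $y$. Also $\mu\mapsto\mu\{t_*\}$ is upper semicontinuous. So, for each integer $l\ge1$, the set
$$\mathcal U_l=\Big\{\mu:\ \mu\{t_*\}<\tfrac1l,\ \text{ and }\ \Pr\nolimits_\mu\big[\Xi_\nu>\zeta-\tfrac1l\big]>\tfrac12-\tfrac1l\ \text{ for some }\nu\ge l\Big\}$$
is open in $\mathcal M$.

It is also dense. By the choice of $t_*$, the measures $\frac1{N-1}\sum_{j<N}\delta_{t_j}$ arising from regular vectors with $t_1>t_*/2$ and $t_N=t_*$ are dense in $\mathcal M$. Any non-empty open set therefore contains a measure $\mu_0$ of the form in Step 3, with $r=0$ and $\vartheta<1/(2l)$. Since $\limsup c'/n=\infty$, there is a subsequence with $n\tau\to0$. Along it, the measures $\mu_r$ of Lemma 6 converge to $\mu_0$ and eventually belong to $\mathcal U_l$.

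By Baire's theorem, there is $\mu\in\bigcap_l\mathcal U_l$. It satisfies $\mu\{t_*\}=0$ and
$$\limsup\ \Pr\big[P_-(\hat f>0)>\zeta-\epsilon\big]\ge\tfrac12\qquad\text{for every }\epsilon>0.$$

In part (i), the positive and negative masses outside the origin are $\frac14P_-$ and $\frac12P_-$. The excess risk is therefore at least $\frac14P_-(\hat f>0)$. As $\zeta\ge1/3$, the claim follows.

In part (ii), $P_+$ and $P_-$ are mutually singular because $\mu\{t_*\}=0$, so $\mathcal R_{\rm Bayes}=0$. Here $\zeta=1/2$ and $\mathcal R(\hat f)\ge(1-\pi)P_-(\hat f>0)$, which gives the claim. ∎

### A.6. Step 5: Proof of Theorem 1(b)

Sufficiency follows from part (a), and Theorem 2 shows that $c'=O(n)$ is necessary. It remains to exclude $c'\le C$ along a subsequence.

Take $\pi=1/4$. For constant $b$, the value $L(b)$ depends only on $\pi$. The constant 0 does not minimise it. Otherwise the constants $b\downarrow0$ would contradict calibration when $P_+=P_-$ is a point mass. So there are $b_0\in\mathbb R$ and $\epsilon>0$ with $L(b_0)<L(0)-3\epsilon$.

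Choose distinct $x,x'\in S$ with $\|\phi(x)-\phi(x')\|\le\epsilon/(3C)$, and let $P_+=\delta_x$ and $P_-=\delta_{x'}$. The Bayes risk is zero. Comparing $\hat f$ with its own intercept and using (A.2) gives $\|\hat f\|\le3c'$. Hence $|\hat f(x)-\hat f(x')|\le\epsilon$ along the subsequence.

If both points were classified correctly, both scores would lie in $[-\epsilon,\epsilon]$. Then
$$J(\hat f)\ge L(0)-3\epsilon>L(b_0)=J(b_0),$$
a contradiction. So $\mathcal R(\hat f)\ge1/4$ along the subsequence, and the classifier is not universally consistent. ∎
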